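# BEYOND THE SQUARE ROOT: OPTIMAL DEPTH FOR COARSELY APPROXIMATING EFFECTIVE RESISTANCE WITH GLOBAL POOLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GNN⁺ architecture interleaves message passing with global pooling. It computes effective resistances and spectral clusterings at depth about $1/\lambda$, where $\lambda$ is the spectral gap. Chebyshev iteration lowers this to $\lambda^{-1/2}$, which is optimal without pooling. We ask how much further one can go when node states and pooled values have polylogarithmically many bits. For approximating effective resistance within a sufficiently large polylogarithmic factor, on graphs with up to $n\ge1/\lambda$ nodes, the optimal depth is $\tilde\Theta(\lambda^{-1/3})$. More precisely, depth $T$ with $k\le T$ pooling layers is achievable exactly when $kT^2\ge1/\lambda$, up to polylogarithmic factors. For spectral clustering, we show that such pooling cannot improve the exponent $1/2$. Finally, constant-factor approximation of effective resistance needs polynomial depth in this model, even on unweighted graphs of bounded degree and logarithmic diameter.

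## 1 INTRODUCTION

A graph neural network (GNN) moves information one edge per layer. A common remedy for this slowness is to pool a summary of all nodes and return it to every node. The GNN⁺ paper (Anonymous, n.d.) studies such hybrid networks on classical graph problems. Its networks for effective resistance and spectral clustering (Theorems 12 and 13 there) run projected gradient descent. Each step uses one exchange between neighbors and one global sum, and error $\epsilon$ is reached at depth $O(\log n/(\lambda_2(L)\epsilon^2))$.

Chebyshev iteration improves the dependence on the gap to a square root. Without pooling nothing better is possible, since a path with gap $\lambda$ has length $\Theta(\lambda^{-1/2})$. With pooling, that argument no longer applies. *Can a narrow pooling layer take the depth below $\lambda^{-1/2}$, and if so, how far?*

**Model.** Graphs are connected and undirected, with at most $n$ nodes and positive integer weights $w_{uv}\le n^{O(1)}$. A network of *width* $B$ keeps a $B$-bit state at each node. Initially the state holds a unique $O(\log n)$-bit identifier and says whether the node is a terminal. Each layer updates it by an arbitrary function of the node's state, its neighbors' states, the incident weights and fresh random bits. This is a randomized form of the model of Loukas (2020).

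In a *pooling layer*, each node also emits a $B$-bit string. The strings are combined by a commutative and associative operation, such as coordinatewise addition, and every node receives the $B$-bit result. The *depth* is the total number of layers. A network *$\alpha$-approximates* a quantity $R$ if a designated node outputs a value in $[R,\alpha R]$ with probability at least $2/3$.

This model covers the communication in the two constructions above. The general GNN⁺ definition also permits many separately wired pooling modules, and our lower bounds do not cover those.

**Notation.** Let $d_v$ be the weighted degree, $M=\mathrm{diag}(d_v)$, and $L$ the Laplacian. Write $\mathcal E(f)=f^\top Lf$ and $\|f\|_M^2=f^\top Mf$. The gap and the effective resistance are

$$\lambda(G)=\min_f\frac{\mathcal E(f)}{\min_c\|f-c\|_M^2},\qquad R_{st}=\max_f\frac{(f_s-f_t)^2}{\mathcal E(f)},$$

over nonconstant $f$. On unweighted graphs of bounded degree, $\lambda(G)=\Theta(\lambda_2(L))$. A network may depend on $n$ and on a promised bound $\lambda\le\lambda(G)$. Tildes and $\lesssim$ hide factors $\log^{O(1)}n$. The letters $c,C$ denote positive constants.

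**Overview of Results.** The informal statements assume polylogarithmic width.

**Effective Resistance.** Our main result is a matching pair of bounds.

**Theorem 1** (Informal Theorem). *Let $\alpha\le\lambda^{-1/4}$. A network of depth $T$ with $k\ge1$ pooling layers that $\alpha$-approximates $R_{st}$ whenever the gap is at least $\lambda$ satisfies $kT^2=\tilde\Omega(1/(\alpha\lambda))$. This holds on unweighted graphs of maximum degree 4 with at most $1/\lambda$ nodes.*

**Theorem 2** (Informal Theorem). *Let $\alpha\ge\log^Cn$, $1\le k\le T$ and $kT^2\ge1/(\alpha\lambda)$. Depth $\tilde O(T)$ with $\tilde O(k)$ pooling layers suffices to $\alpha$-approximate $R_{st}$ on all graphs of gap at least $\lambda$.*

For $n\ge1/\lambda$ and $\log^Cn\le\alpha\le\lambda^{-1/4}$, the optimal depth is therefore $\tilde\Theta((\alpha\lambda)^{-1/3})$.

The construction has the GNN⁺ shape. Parallel copies of one message-passing network, differing only in their initial values, give each node a few *anchors*. The anchors define a rewired graph in which one random-walk step replaces about $T^2$ steps in $G$. Pooling layers then run a short walk on that graph.

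**Spectral Clustering.** The two problems share a construction in the GNN⁺ paper, but their optimal exponents differ.

**Theorem 3** (Informal Theorem). *Approximating the gap within a constant factor, or finding a vector whose Rayleigh quotient does so, needs depth $\tilde\Omega(\lambda^{-1/2})$ even if every layer pools.*

**Small Diameter.** Informal Theorem 2 of the GNN⁺ paper announces depth $O(D\log(nd))$ for constant-factor approximation of effective resistance, at diameter $D$ and degree $d$. Narrow pooling cannot achieve this.

**Theorem 4** (Informal Theorem). *On unweighted graphs of bounded degree and diameter $D=C\log n$, any $cD$-approximation of $R_{st}$ needs depth $\tilde\Omega(n^{1/8})$.*

On these graphs, a network that ignores its input already achieves ratio $O(D)$.

Our results concern what networks can represent, and say nothing about training. The exponent $C$ in Theorem 2 is large and unoptimized. For constant $\alpha$, we only place the optimal depth between $\tilde\Omega(\lambda^{-1/3})$ and $\tilde O(\lambda^{-1/2})$.

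## 2 RELATED WORK

Loukas (2020) transferred lower bounds from the CONGEST model of distributed computing to GNNs. Global readouts and virtual nodes are studied by Barceló et al. (2020) and Cai et al. (2023). The corresponding distributed model, a network with one shared channel, goes back to Afek et al. (1990).

To our knowledge, the best previous dependence on the gap for our problem was $\lambda^{-1/2}$. It follows from Chebyshev iteration (see Sachdeva & Vishnoi, 2014). The same exponent arises from the method of Das Sarma et al. (2013), who precompute short random walks and stitch them together by global communication. Their method is the closest precedent for ours. The two accelerations do not combine directly, because a Chebyshev polynomial produces one distribution, whereas stitching consumes independent samples from many starting points. Our rewiring needs only correlated samples.

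In terms of $n$, Forster et al. (2021) solve Laplacian systems in $n^{o(1)}(\sqrt n+D)$ CONGEST rounds. Their nearly matching lower bound encodes its input in edge weights. Anagnostides et al. (2021) obtain $n^{o(1)}$ rounds when every node has its own global channel, a much larger resource than one pooled value. Andoni et al. (2019) estimate resistances by random walks in a query model.

Several of our tools are borrowed. Anchors are chosen by a smoothed form of precision sampling (Andoni et al., 2011; Jowhari et al., 2011). Coarse spaces made from smooth partitions of unity come from multigrid (Vaněk et al., 1996). The logarithmic test function in Lemma 3 follows the method of Moser (1961), and related entropy estimates appear in Benjamini et al. (2015). Our lower bounds use long paths and set disjointness as in Das Sarma et al. (2012). Ghaffari & Kuhn (2013) earlier adapted that approach to simple unweighted graphs for minimum cut.

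## 3 EFFECTIVE RESISTANCE

We begin with the limit on any improvement.

**Theorem 5.** *Let $\lambda\le1/2$. Suppose a network of depth $T$ and width $B$, with $k\ge1$ pooling layers, $\alpha$-approximates $R_{st}$ on all unweighted graphs of maximum degree 4 with gap at least $\lambda$ and at most $1/\lambda$ nodes. Then $K=\alpha kB$ satisfies*

$$K(T^2+K)=\Omega\Big(\frac1{\lambda\log^2(1/\lambda)}\Big).$$

We reduce from set disjointness. Alice and Bob hold $x,y\in\{0,1\}^N$ and must decide whether $x_i=y_i=1$ for some $i$. With public randomness and error $1/3$, this takes $\Omega(N)$ bits (Kalyanasundaram & Schnitger, 1992).

We need two lemmas, proved in Appendix A.

**Lemma 1.** *Consider a graph with fixed edges, optional edges determined by $x$, and optional edges determined by $y$. Suppose that, with all edges present, the two kinds of optional edges are at distance more than $2T$. Then Alice and Bob can simulate a network of depth $T$ with $k$ pooling layers using $2kB$ bits. Afterwards one of them knows its output.*

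For a power of two $\ell\ge2$, a *cable* consists of two complete binary trees with $\ell$ leaves each. Corresponding leaves are joined by disjoint paths of $\ell$ edges. The two roots $a,b$ are its *ends*.

**Lemma 2.** *A cable has $\Theta(\ell^2)$ nodes and $R_{ab}<3$. Every function on it satisfies $\sum_v(f_v-f_a)^2=O(\ell^2\log\ell)\,\mathcal E(f)$, and likewise with $b$ in place of $a$.*

*Proof of Theorem 5.* Let $\ell$ and $\Gamma$ be the least powers of two with $\ell>2T$ and $\Gamma\ge CkB$. Put $\Lambda=\log_2(\Gamma\ell)$ and $h=\lceil6\alpha\Gamma\Lambda\rceil$. Extend $x,y\in\{0,1\}^{\Gamma-1}$ by $x_\Gamma=0$ and $y_\Gamma=1$.

Take complete binary trees rooted at $s$ and $t$, with leaves $p_1,\dots,p_\Gamma$ and $q_1,\dots,q_\Gamma$. For each $i$, add:

- a cable with ends $a_i,b_i$;
- a path of $h$ edges from $p_i$ to $a_i$, called its *link*;
- the edge $p_ia_i$ if $x_i=1$, and the edge $b_iq_i$ if $y_i=1$.

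The graph is connected, has maximum degree at most 4, and has $O(\Gamma(\ell^2+h))$ nodes.

*Resistance.* If $x_i=y_i=1$, then $R_{st}\le2\log_2\Gamma+5<6\Lambda$.

If the inputs are disjoint, let $f=1$ on the tree of $s$ and on the cables with $x_i=1$. Let $f=0$ on the other cables and on the tree of $t$, and interpolate linearly along links. Then $\mathcal E(f)\le\Gamma/h$, so $R_{st}\ge6\alpha\Lambda$. Hence an $\alpha$-approximation decides disjointness.

*Gap.* Take any $f$ with $f_s=0$. Write $\mathcal E=\mathcal E(f)$, and let $\mathcal E_i$ be its energy on link $i$ and cable $i$. Every node of the two trees is at resistance $O(h)$ from $s$. Together they contribute $O(\Gamma h)\mathcal E$ to $\sum_vf_v^2$.

On link $i$, including at $a_i$, we have $f_v^2\le2\Lambda\mathcal E+2h\mathcal E_i$. By Lemma 2, link $i$ and cable $i$ contribute $O\big((\ell^2+h)(\Lambda\mathcal E+h\mathcal E_i)\big)$. Summing over $i$ and using $\Gamma\Lambda\le h$ gives

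$$1/\lambda(G)=O\big(h(\ell^2+h)\big).$$

The same expression bounds the number of nodes.

*Conclusion.* For large $C$, Lemma 1 and the disjointness bound show that the network cannot be correct on all these graphs. Some of them must therefore violate the promise, so $h(\ell^2+h)=\Omega(1/\lambda)$. We may assume $T,K\le1/\lambda$, as otherwise the claim is immediate. Then $h=O(K\log(1/\lambda))$ and $\ell=O(T)$, which gives the theorem. ∎

For polylogarithmic $B$, Theorem 5 gives either $\alpha kT^2=\tilde\Omega(1/\lambda)$ or $\alpha k=\tilde\Omega(\lambda^{-1/2})$. If $\alpha\le\lambda^{-1/4}$, the second case forces $T\ge k=\tilde\Omega(\lambda^{-1/4})$ and so implies the first. This proves Theorem 1.

**Matching the Lower Bound.** We now construct the network.

**Theorem 6.** *For all integers $1\le k\le T\le n^{O(1)}$, there is a network of width $O(\log^5n)$ and depth $O(T\log n)$, with $O(k\log n)$ sum-pooling layers, that approximates $R_{st}$ on every graph of gap at least $\lambda$ within a factor*

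$$\Big(1+\frac1{\lambda kT^2}\Big)\log^{O(1)}n.$$

Put $\sigma=T^{-2}$, $\kappa=\sigma/k$ and $\xi=e_s-e_t$. For $z>0$, define

$$\mathcal E_z(f)=\mathcal E(f)+z\|f\|_M^2,\qquad R_z=\xi^\top(L+zM)^{-1}\xi=\max_{f\neq0}\frac{(f_s-f_t)^2}{\mathcal E_z(f)}.$$

Since $\xi\perp\mathbf 1$, diagonalizing $M^{-1/2}LM^{-1/2}$ gives

$$R_\sigma\le R_\kappa\le R_{st}\le(1+\kappa/\lambda)R_\kappa.\tag{1}$$

So it suffices to estimate $R_\kappa$ within a polylogarithmic factor.

Let $g=(L+\sigma M)^{-1}$ and $W(v,a)=\sigma g(v,a)d_a$. The row $W(v,\cdot)$ is the law of the endpoint of a random walk from $v$ that stops with probability $\sigma/(1+\sigma)$ before each step. Chebyshev iteration applies $g$ to a polynomially bounded vector, with any inverse-polynomial error, in $O(T\log n)$ layers (Appendix B).

Fix $\delta$ with $n^{-O(1)}\le\delta\le1/(n^2\sum_vd_v)$, and put $Q(v,a)=W(v,a)+\delta$. The row sums of $Q$ lie in $[1,2]$. Define

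$$H_{uv}(a)=\Big(\sqrt{Q(u,a)}-\sqrt{Q(v,a)}\Big)^2,\qquad H_{uv}=\sum_aH_{uv}(a),$$

$$\mu_v=\sigma d_v+\sum_uw_{uv}H_{uv}+\frac{\mathbf 1[v\in\{s,t\}]}{g(v,v)}.$$

The quantity $H_{uv}$ measures how fast the law of the walk changes across an edge. It can be large at a bottleneck. The proof uses four lemmas, proved in Appendix B. The first shows that such places are nevertheless controlled by the energy.

**Lemma 3.** *For every $x\in\mathbb R^V$:*

*(a)* $\sum_v\mu_vx_v^2\lesssim\mathcal E_\sigma(x)$;

*(b)* $\sum_{v,a}\big(\mu_vQ(v,a)+\sum_uw_{uv}H_{uv}(a)\big)(x_v-x_a)^2\lesssim\mathcal E(x)$.

**Lemma 4.** *There is a network of depth $O(T\log n)$ and width $O(\log^5n)$, with one pooling layer, that succeeds with probability at least $0.99$. On success, each node $v$ holds a probability vector $\chi_v$ on $V$, whose support $S_v$ has size $O(\log^3n)$. With $\theta_{uv}=\|\chi_u-\chi_v\|_1$, and conditional on success,*

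$$\Pr[a\in S_v]\lesssim Q(v,a),\qquad\mathbb E\big[\theta_{uv}^2\mathbf 1[a\in S_v]\big]\lesssim H_{uv}(a)+(H_{uv}+\sigma)Q(v,a).$$

We call $S_v$ the anchors of $v$.

**Lemma 5.** *If $g(s,t)\ge R_\sigma$, then $R_{st}\le2R_\sigma$.*

**Lemma 6.** *Let $w'$ be a symmetric nonnegative matrix with row sums $d'_v>0$. Put*

$$\mathcal E'(y)=\tfrac12\sum_{u,v}w'_{uv}(y_u-y_v)^2,\qquad\mathcal A(y)=\mathcal E'(y)+\frac1k\sum_vd'_vy_v^2,\qquad R'=\max_{y\ne0}\frac{(y_s-y_t)^2}{\mathcal A(y)}.$$

*Given $d'_s$ and $d'_t$, a total of $O(k)$ random-walk steps on $w'$ suffices to estimate $R'$ within a constant factor, with probability at least $0.97$.*

*Proof of Theorem 6.* Compute $ge_s$ and $ge_t$, and pool their entries at $s$ and $t$. Since $R_\sigma\ge1/(2d_s)$, the precision suffices to certify one of $g(s,t)\ge R_\sigma$ and $g(s,t)\le2R_\sigma$. In the first case, Lemma 5 shows that $R_\sigma$ is a good estimate. In the second case,

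$$g(s,s)+g(t,t)=R_\sigma+2g(s,t)\le5R_\kappa.\tag{2}$$

*The rewired graph.* Run Lemma 4 and condition on success. Set

$$c_{uv}=w_{uv}\,\sigma\big(1+\lfloor\theta_{uv}^2/\sigma\rfloor\big),\qquad\nu_v=\gamma_v+\sum_uc_{uv}.$$

Here $\gamma_v=0$ for $v\notin\{s,t\}$. At a terminal, $\gamma_v$ is a multiple of $\sigma$ in $[1/g(v,v),3/g(v,v)]$. Such a value can be found because $\sigma\le1/g(v,v)\le2d_v$. Note that

$$w_{uv}\max(\theta_{uv}^2,\sigma)\le c_{uv}\le w_{uv}(\theta_{uv}^2+\sigma)\le5w_{uv},\qquad\nu_v\ge\sigma d_v.$$

Give each original edge the weight $c_{uv}$, and join each $v$ to each of its anchors with weight $\nu_v$:

$$w'_{uv}=c_{uv}+\nu_v\mathbf 1[u\in S_v]+\nu_u\mathbf 1[v\in S_u].$$

With $Y_v=\sum_{a\in S_v}(y_v-y_a)^2$, the new energy is

$$\mathcal E'(y)=\sum_{uv\in E}c_{uv}(y_u-y_v)^2+\sum_v\nu_vY_v.$$

*The resistance $R'$ is never too large.* Given $y$, define $f_v=\sum_a\chi_v(a)y_a$. The entries of $\chi_u-\chi_v$ sum to zero, so

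$$(f_u-f_v)^2\le\theta_{uv}^2\max_{a\in S_u\cup S_v}(y_a-y_v)^2\le2\theta_{uv}^2\big((y_u-y_v)^2+Y_u+Y_v\big).$$

Multiplying by $w_{uv}$ and summing gives $\mathcal E(f)\le2\mathcal E'(y)$. Also,

$$\sigma\|f\|_M^2\le\sum_v\nu_v\sum_{a\in S_v}y_a^2\le\sum_ad'_ay_a^2.$$

Hence $\mathcal E_\kappa(f)\le2\mathcal A(y)$, and so $(f_s-f_t)^2\le2R_\kappa\mathcal A(y)$. At a terminal $v$ we have $(y_v-f_v)^2\le Y_v\le g(v,v)\mathcal A(y)$. By (2),

$$(y_s-y_t)^2\le3\big(2R_\kappa+g(s,s)+g(t,t)\big)\mathcal A(y)\le21R_\kappa\,\mathcal A(y).$$

Thus $R'\le21R_\kappa$.

*The resistance $R'$ is unlikely to be too small.* Fix a maximizer $x$ in the definition of $R_\kappa$. It does not depend on the random choices. Lemma 4 gives

$$\mathbb E\big[\nu_v\mathbf 1[a\in S_v]\big]\lesssim\mu_vQ(v,a)+\sum_uw_{uv}H_{uv}(a).\tag{3}$$

With Lemma 3(b) and $c_{uv}\le5w_{uv}$, this yields $\mathbb E\,\mathcal E'(x)\lesssim\mathcal E(x)$. Since $S_v$ is nonempty, summing (3) over $a$ also gives $\mathbb E\,\nu_v\lesssim\mu_v$. Next,

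$$\sum_vd'_vx_v^2\le\sum_v\nu_v\Big((1+|S_v|)x_v^2+\sum_{a\in S_v}x_a^2\Big)\lesssim\sum_v\nu_vx_v^2+\mathcal E'(x).$$

By Lemma 3(a), the right side has expectation $\lesssim\mathcal E_\sigma(x)\le k\,\mathcal E_\kappa(x)$. Therefore $\mathbb E\,\mathcal A(x)\lesssim\mathcal E_\kappa(x)$. By Markov's inequality, $R_\kappa\lesssim R'$ with probability at least $0.99$.

*Walking by pooling.* Suppose the walk of Lemma 6 is at $v$. Node $v$ announces its identifier, $S_v$ and $\nu_v$ through a pooled sum to which all other nodes contribute zero. After one exchange between neighbors, every node $u$ knows $w'_{uv}$. This is a polynomially bounded integer multiple of $\sigma$.

We sample the next identifier one bit at a time. Pooling gives the total weight of the two extensions of the current prefix, and $v$ chooses between them proportionally and announces its choice. This also reveals $d'_v$. One step takes $O(\log n)$ layers. Coins of $O(\log n)$ bits make the total sampling error at most $0.01$.

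With probability at least $0.94$ we obtain $R_\kappa$ within a polylogarithmic factor. Rescaling according to (1) completes the proof. ∎

The construction also helps plain message passing when the diameter is small.

**Corollary 1.** *On graphs of gap at least $\lambda$ and diameter at most $D$, a network of polylogarithmic width without pooling approximates $R_{st}$ within a polylogarithmic factor at depth $\tilde O(D+(D/\lambda)^{1/3})$. The same bound holds for CONGEST rounds.*

*Proof.* Every graph considered has gap $n^{-O(1)}$ or more, so we may assume this of $\lambda$. A pooled sum costs $O(D)$ layers on a breadth-first tree from $s$. Apply Theorem 6 with $T=\max\{D,\lceil(D/\lambda)^{1/3}\rceil\}$ and $k=\lceil T/D\rceil$. ∎

## 4 SPECTRAL CLUSTERING

Inverse iteration with Chebyshev solves finds a vector of Rayleigh quotient $O(\lambda(G))$ at depth $\tilde O(\lambda^{-1/2})$. Here pooling cannot improve the exponent, because there is no terminal from which to start a walk.

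**Theorem 7.** *Fix a constant $\alpha\ge1$, and let $\lambda$ be sufficiently small. Suppose a network of width $B$ $\alpha$-approximates $\lambda(G)$ on all unweighted graphs of maximum degree 5 with gap at least $\lambda$ and at most $B\lambda^{-3/2}$ nodes. Then its depth is $\Omega\big((\lambda\log(1/\lambda))^{-1/2}\big)$.*

*Proof.* Let $\ell$ be a power of two within a factor 2 of $c(\lambda\log(1/\lambda))^{-1/2}$. Put $\Gamma=\lceil C\ell B\rceil$ and $h=\lceil A\log_2\ell\rceil$, where $A$ is a large constant. For small $\lambda$ we have $h\le\ell$.

Take two 3-regular expanders, on nodes $p_1,\dots,p_{2\Gamma}$ and $q_1,\dots,q_{2\Gamma}$. For each $i$, add a cable with ends $a_i,b_i$ and a link of $h$ edges from $p_i$ to $a_i$. Add the edge $p_ia_i$ if $i>\Gamma$ or $x_i=0$. Add the edge $b_iq_i$ if $i>\Gamma$ or $y_i=0$. Call a cable *tied* if it has at least one of these two edges.

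Let $f$ have mean zero on the first expander, so that $\sum_if_{p_i}^2=O(\mathcal E(f))$. Let $\mathcal E_i$ be the energy on cable $i$, its link and its tying edges. For $i>\Gamma$ we have $(f_{q_i}-f_{p_i})^2\le5\mathcal E_i$, and so $\sum_{i>\Gamma}f_{q_i}^2=O(\mathcal E(f))$. These nodes make up half of the second expander. Its expansion then gives $\sum_if_{q_i}^2=O(\mathcal E(f))$.

By Lemma 2, cable $i$ and its link contribute to $\sum_vf_v^2$ at most

$$O(\ell^2)\big(f_{p_i}^2+f_{q_i}^2+m_i\mathcal E_i\big),$$

where $m_i=\log_2\ell$ if the cable is tied and $m_i=h$ otherwise. Thus the gap is always $\Omega(1/(\ell^2h))$. For disjoint inputs every cable is tied, and the gap is $\Omega(1/(\ell^2\log\ell))$.

If $x_i=y_i=1$, take $f=1$ on cable $i$, linear on its link, and zero elsewhere. This shows that the gap is $O(1/(\ell^2h))$.

None of these implied constants depends on $A$. For large $A$, an $\alpha$-approximation therefore decides disjointness. For small $c$, the gap is at least $\lambda$ and there are $O(B\ell^3)\le B\lambda^{-3/2}$ nodes. By Lemma 1, depth below $\ell/2$ would give a protocol with at most $\ell B+1$ bits. This is impossible for large $C$. ∎

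A Rayleigh quotient can be evaluated with $O(1)$ further layers of width $O(B)$. The bound therefore also applies to finding an approximately minimizing vector.

## 5 GRAPHS OF SMALL DIAMETER

The graphs in Theorem 5 have large diameter. In an unweighted graph, shortcuts that reduce the diameter also carry current, which can hide the answer. We overcome this by placing many copies of the input in series.

**Theorem 8.** *Let $D\ge C\log n$. Suppose a network of width $B$ $cD$-approximates $R_{st}$ on all unweighted graphs of maximum degree 5 with at most $n$ nodes and diameter at most $D$. Then its depth is $\Omega\big(n^{1/8}/(D^{1/2}B^{1/4}\log n)\big)$.*

*Proof.* Let $\Delta=\lceil4cD\rceil$. Given an even $\ell\ge4$, choose the least powers of two satisfying

$$J\ge2\Delta(\ell+1)\log_2n,\qquad N\ge C'\ell JB\log_2n,\qquad w\ge JN(\ell+1),$$

where $C'$ is a large constant. Let $x,y\in\{0,1\}^{N-1}$.

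*Construction.* A *block* consists of $w$ numbered disjoint paths, each with one node in every column $0,\dots,\ell$. Arrange $J$ groups of $N$ blocks in a sequence.

Within each group, join blocks $j$ and $j+1$ by the identity matching in column $0$ if $x_j=0$, and in column $\ell$ if $y_j=0$. Join the last block of each group to the first block of the next in column $0$. Let $s$ be the root of a complete binary tree whose leaves are column $0$ of the first block. Define $t$ likewise for the last block.

Add three kinds of shortcuts.

1. For each group and column, add a complete binary tree whose leaves are the $Nw$ nodes of that column, in block order.
2. Within group $r$, connect the $\ell+1$ roots as a balanced binary search tree in column order. Use the same shape in every group, and call its root $o_r$.
3. Add a complete binary *top tree* with leaves $o_1,\dots,o_J$. Subdivide each of its edges between depths $i$ and $i+1$ into $\lceil\Delta2^{-i/2}\rceil$ edges.

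The maximum degree is at most 5. The number of nodes is $O(w^2)=O(D^4B^2\ell^8\log^6n)$. This is at most $n$ for some $\ell$ of the order claimed, unless the claimed bound is $O(1)$. The diameter is $O(\Delta+\log n)\le D$.

*Resistance.* For disjoint inputs, there are $w$ disjoint paths from the leaves of the tree of $s$ to those of $t$. Each has at most $JN(\ell+1)\le w$ edges, so $R_{st}\le3$.

Suppose $x_j=y_j=1$. In group $r$, put $f=(r-1)/J$ on the first $j$ blocks and on the column-tree nodes whose leaves all lie in those blocks. Put $f=r/J$ on the rest of the group. Put $f=0$ on the tree of $s$ and $f=1$ on the tree of $t$.

Outside the top tree, $f$ changes only on column-tree edges, at most $\log_2n$ per tree. These contribute energy at most $(\ell+1)\log_2n/J\le1/(2\Delta)$.

Give each branching node of the top tree the average value of its leaves, and interpolate linearly between branching nodes. This contributes at most

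$$\sum_{i\ge0}2^{i+1}\frac{(2^{-i}/4)^2}{\Delta2^{-i/2}}<\frac1{2\Delta}.$$

Hence $R_{st}\ge\Delta$, and the network decides disjointness.

*Simulation.* Assign the terminal trees to column $0$ and the top tree to the column of the $o_r$. Only search-tree edges skip columns, and $O(J\log\ell)$ of them cross any one boundary between columns.

Suppose the depth is at most $\ell/2-1$. After layer $\tau$, Alice maintains the states in columns at most $\ell-1-\tau$, and Bob maintains those in columns at least $1+\tau$. Together they know every state. To advance one layer, each needs from the other only $O(J\log\ell)$ states and one partial pooled value. The total is $O(\ell JB\log\ell)$ bits, which contradicts the disjointness bound for large $C'$. ∎

## REFERENCES

- Y. Afek, G. M. Landau, B. Schieber, and M. Yung. The power of multimedia: combining point-to-point and multiaccess networks. *Information and Computation*, 1990.
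- I. Anagnostides, C. Lenzen, B. Haeupler, G. Zuzic, and T. Gouleakis. Almost universally optimal distributed Laplacian solvers via low-congestion shortcuts. *arXiv:2109.05151*, 2021.
- A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- A. Andoni, R. Krauthgamer, and Y. Pogrow. On solving linear systems in sublinear time. *ITCS*, 2019.
- Anonymous. Beyond GNNs: a sample-efficient architecture for graph problems. Manuscript under double-blind review, n.d.
- P. Barceló, E. V. Kostylev, M. Monet, J. Pérez, J. Reutter, and J. P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.
- I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 2015.
- C. Cai, T. S. Hy, R. Yu, and Y. Wang. On the connection between MPNN and graph transformer. *ICML*, 2023.
- A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg, and R. Wattenhofer. Distributed verification and hardness of distributed approximation. *SIAM Journal on Computing*, 2012.
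- A. Das Sarma, D. Nanongkai, G. Pandurangan, and P. Tetali. Distributed random walks. *Journal of the ACM*, 2013.
- S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, and M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. *FOCS*, 2021.
- M. Ghaffari and F. Kuhn. Distributed minimum cut approximation. *DISC*, 2013.
- H. Jowhari, M. Sağlam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.
- B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 1992.
- A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.
- J. Moser. On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics*, 1961.
- S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 2014.
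- P. Vaněk, J. Mandel, and M. Brezina. Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems. *Computing*, 1996.

## A LEMMAS FOR THE LOWER BOUNDS

*Proof of Lemma 1.* Make all random bits public. Given the pooled values so far, the state of a node after $\tau$ layers does not depend on optional edges at distance more than $\tau$. This follows by induction on $\tau$.

Every node is at distance more than $T$ from one player's optional edges. Assign it to the other player, who can then compute all its states. In each pooling layer, the players combine the strings of their own nodes and exchange the two results. ∎

*Proof of Lemma 2.* Split a unit flow from $a$ to $b$ evenly. It has energy less than 1 in each tree and exactly 1 on the paths, so $R_{ab}<3$.

Each of the fewer than $4\ell$ tree nodes is therefore at resistance at most $\log_2\ell+3$ from $a$. A node $v$ on a path $P$ satisfies

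$$(f_v-f_a)^2\le2\ell\,\mathcal E_P(f)+2\log_2\ell\cdot\mathcal E(f),$$

where $\mathcal E_P$ is the energy on $P$. Summing over all nodes proves the bound for $a$. The bound for $b$ follows by symmetry. ∎

## B LEMMAS FOR THE CONSTRUCTION

**Applying $g$.** Let $P=I-M^{-1}L$, so that $g=((1+\sigma)I-P)^{-1}M^{-1}$. Put $\omega=\sqrt{(1+\sigma)^2-1}$ and $r=1+\sigma-\omega=1-\Theta(1/T)$. With $C_j$ the Chebyshev polynomials,

$$\frac1{1+\sigma-z}=\frac2\omega\Big(\frac12+\sum_{j\ge1}r^jC_j(z)\Big)\qquad(|z|\le1).$$

The matrix $P$ is self-adjoint with norm at most 1 in the $M$-inner product. So $O(T\log n)$ terms give inverse-polynomial error. The three-term recurrence computes one term per layer. After $j$ further steps, a rounding error has grown by a factor at most $j+1$ in the $M$-norm. Numbers of $O(\log n)$ bits therefore suffice.

*Proof of Lemma 3.* Fix $a$, and write $q_v=Q(v,a)\in[\delta,2]$. We first show that every $f$ satisfies

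$$\sum_{uv\in E}w_{uv}H_{uv}(a)(f_u^2+f_v^2)\lesssim\sum_{uv\in E}w_{uv}(q_u+q_v)(f_u-f_v)^2+\sigma\sum_vd_vq_vf_v^2.\tag{4}$$

The vector $(L+\sigma M)q=\sigma d_ae_a+\sigma\delta M\mathbf 1$ is nonnegative. So is the vector $\varphi_v=f_v^2\ln(2/q_v)$. Put $\Lambda=\ln(2/\delta)=O(\log n)$. Taking the inner product of these two vectors gives

$$0\le\sum_{uv\in E}w_{uv}(q_u-q_v)(\varphi_u-\varphi_v)+\Lambda\sigma\sum_vd_vq_vf_v^2.\tag{5}$$

Orient each edge so that $q_u\ge q_v$. Write $H=H_{uv}(a)$ and $z=f_u-f_v$. Then

$$\varphi_u-\varphi_v=-f_v^2\ln(q_u/q_v)+(2f_vz+z^2)\ln(2/q_u).$$

Cauchy–Schwarz applied to $\int_{q_v}^{q_u}\tau^{-1/2}d\tau$ gives $(q_u-q_v)\ln(q_u/q_v)\ge4H$. Also $q_u-q_v\le\min\{q_u,2\sqrt{Hq_u}\}$. Hence

$$(q_u-q_v)(\varphi_u-\varphi_v)\le-4Hf_v^2+4\Lambda\sqrt{Hq_u}\,|f_vz|+\Lambda q_uz^2\le-2Hf_v^2+3\Lambda^2q_uz^2.$$

Substituting in (5) bounds the terms of (4) that contain $f_v^2$. The terms with $f_u^2$ follow from $Hf_u^2\le2Hf_v^2+2q_uz^2$. This proves (4).

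For (a), take $f=x$ in (4) and sum over $a$. The rows of $Q$ sum to at most 2, so the right side is $O(\mathcal E_\sigma(x))$. The terminal terms of $\mu$ are covered by the Cauchy–Schwarz bound $x_v^2\le g(v,v)\mathcal E_\sigma(x)$.

For (b), put $F_v=\big(\sum_aQ(v,a)(x_v-x_a)^2\big)^{1/2}$. The matrix $MW$ is symmetric, and $W=\sigma(M^{-1}L+\sigma I)^{-1}$. Therefore

$$\sum_{v,a}d_vW(v,a)(x_v-x_a)^2=2x^\top M(I-W)x\le2\mathcal E(x)/\sigma.$$

Since $(x_v-x_a)^2\le n\,\mathcal E(x)$, the choice of $\delta$ gives $\sigma\|F\|_M^2\le3\mathcal E(x)$. Now apply (4) with $f=x-x_a\mathbf 1$ and sum over $a$:

$$\sum_{v,a}\sum_uw_{uv}H_{uv}(a)(x_v-x_a)^2\lesssim\mathcal E(x)+\sigma\|F\|_M^2\lesssim\mathcal E(x).\tag{6}$$

This bounds the second term in (b).

The number $F_v$ is the Euclidean norm of the vector $\big(\sqrt{Q(v,a)}\,(x_v-x_a)\big)_a$. The triangle inequality gives

$$(F_u-F_v)^2\le4(x_u-x_v)^2+2\sum_aH_{uv}(a)(x_v-x_a)^2.$$

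By (6), $\mathcal E_\sigma(F)\lesssim\mathcal E(x)$. Applying (a) to $F$ gives $\sum_v\mu_vF_v^2\lesssim\mathcal E(x)$, which is the first term in (b). ∎

*Proof of Lemma 4.* Identify each node with its identifier in $\{0,1\}^b$, where $b=O(\log n)$. Let $\eta$ take values in $\{1,2,4,\dots,2^J\}$, with $\Pr[\eta\ge2^j]=2^{-j}$. Its mean is $\bar\eta=1+J/2$. Choose $J=O(\log n)$ with $2^J\ge16b\bar\eta/\delta$.

*One trial.* Each node $a$ draws an independent copy $\eta_a$. Define

$$z_v(a)=Q(v,a)\eta_a,\qquad Z_v=\sum_az_v(a)\ge1,\qquad\pi_v=z_v/Z_v,\qquad m_v=\sum_a\pi_v(a)\,a\in[0,1]^b.$$

Computing all the $m_v$ takes $b+1$ parallel applications of $Q$. Each consists of an application of $g$ and a pooled sum for the $\delta$ term. Node $v$ obtains $\tilde m_v$ with $\|\tilde m_v-m_v\|_1\le\sigma/20$, and sets

$$\phi_v(a)=\max\{0,\;1-2\|\tilde m_v-a\|_1\}\qquad(a\in\{0,1\}^b).$$

At most one string $a$ has $\phi_v(a)>0$, and it is found by rounding $\tilde m_v$.

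The distance $\|m_v-a\|_1$ is the mean Hamming distance from $a$ to a sample of $\pi_v$. It therefore lies between $1-\pi_v(a)$ and $b(1-\pi_v(a))$. This has two consequences.

- If $\phi_v(a)>0$, then $a$ is a node and $\pi_v(a)>1/3$. In particular, $Q(v,a)\eta_a>1/3$.
- If $\pi_v(a)\ge1-1/(4b)$, then $\phi_v(a)\ge2/5$.

*Success probability.* Fix $v$ and $a$. By Markov's inequality, $\sum_{a'\ne a}z_v(a')\le4\bar\eta$ with probability at least $1/2$. Independently, $z_v(a)\ge16b\bar\eta$ with probability at least $Q(v,a)/(32b\bar\eta)$. Together these imply $\pi_v(a)\ge1-1/(4b)$.

The last event is disjoint for different $a$. Hence $\|\phi_v\|_1\ge2/5$ with probability at least $1/(64b\bar\eta)$.

Run $\rho=O(\log^3n)$ independent trials in parallel, indexed by $i$. With probability at least $0.99$, every $v$ has $\|\sum_i\phi_v^i\|_1\ge2/5$. Call this success, and let $\chi_v$ be $\sum_i\phi_v^i$ normalized to sum to 1. The width is $O(\rho b\log n)=O(\log^5n)$.

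*Smoothness.* For nonzero nonnegative vectors $p,p'$,

$$\Big\|\frac p{\|p\|_1}-\frac{p'}{\|p'\|_1}\Big\|_1\le\frac{2\|p-p'\|_1}{\max\{\|p\|_1,\|p'\|_1\}}.\tag{7}$$

In one trial, Cauchy–Schwarz gives $\|z_u-z_v\|_1^2\le2(Z_u+Z_v)\sum_{a'}H_{uv}(a')\eta_{a'}$. By (7) and $Z_u,Z_v\ge1$,

$$\|\pi_u-\pi_v\|_1^2\le16\sum_{a'}H_{uv}(a')\eta_{a'}.$$

Also $\|\phi_u-\phi_v\|_1\le4\|\tilde m_u-\tilde m_v\|_1\le4b\|\pi_u-\pi_v\|_1+\sigma$. On success, a second use of (7) gives

$$\theta_{uv}^2\lesssim\sigma+\sum_i\sum_{a'}H_{uv}(a')\eta_{a'}^i.\tag{8}$$

Let $I$ be the event $Q(v,a)\max_i\eta_a^i>1/3$. It contains the event $a\in S_v$, and $\Pr[I]\le3\rho\bar\eta\,Q(v,a)$. This proves the first bound.

For the second, multiply the right side of (8) by $\mathbf 1[I]$ and take expectations. The term $\sigma$ and the terms with $a'\ne a$ are independent of $I$, so they contribute $\lesssim(\sigma+H_{uv})Q(v,a)$. The terms with $a'=a$ contribute at most $\rho\bar\eta\,H_{uv}(a)$. Conditioning on success increases both bounds by a factor at most $1/0.99$. ∎

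*Proof of Lemma 5.* The stopped walk from $s$ visits $t$ with probability $\beta=g(s,t)/g(t,t)$. Since $g(s,s)\ge g(s,t)$,

$$g(t,t)=R_\sigma+2g(s,t)-g(s,s)\le2g(s,t),$$

so $\beta\ge1/2$. The Markov property gives $W(s,\cdot)\ge\beta W(t,\cdot)$. The two laws are therefore at total variation distance at most $1/2$.

Let $x=L^\dagger\xi$. By the maximum principle, its values lie in an interval of length $R_{st}$. From $x=g\xi+Wx$ we obtain

$$R_{st}=R_\sigma+\sum_a\big(W(s,a)-W(t,a)\big)x_a\le R_\sigma+R_{st}/2.\qquad∎$$

*Proof of Lemma 6.* Add a ground node, joined to each $v$ with conductance $d'_v/k$. Then $R'$ is the effective resistance between $s$ and $t$ in the enlarged network.

Eliminating all other nodes leaves a triangle. Let its conductances be $c_0$ between $s$ and $t$, and $c_s,c_t$ from the terminals to the ground. Then $1/R'=c_0+c_sc_t/(c_s+c_t)$. With $r_s=1/(c_0+c_s)$ and $r_t=1/(c_0+c_t)$, it follows that

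$$\max\{r_s,r_t\}\le R'\le2\max\{r_s,r_t\}.$$

Start a walk at $s$, and stop it on reaching $t$ or the ground. Each step goes to the ground with probability $1/(k+1)$, and otherwise follows $w'$. The number of visits to $s$, counting the start, is geometric with mean $(1+1/k)d'_sr_s$. Its variance is at most the square of its mean.

By Chebyshev's inequality, the average of 400 runs has relative error at most $1/2$ with probability at least $0.99$. Estimate $r_t$ in the same way. The 800 runs have expected total length at most $800(k+1)$. Aborting at 100 times this length adds at most $0.01$ to the failure probability. ∎
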